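# Optimal Complexity Separation for Composite Saddle Point Problems with a Bilinear Coupling Split Among Many Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\min_x\max_y p(x)+R(x,y)-q(y)$, where $p,q$ are smooth and strongly convex, the variables consist of blocks, and the gradient of $R$ is distributed among $m$ oracles. A nonnegative matrix $\mathbf L_k$ records the block Lipschitz constants of oracle $k$, normalized by strong convexity. We ask for which rates $N_1,\dots,N_m\ge1$ a method can reach a small relative error $\varepsilon$ with $\mathcal O(N_k\log\frac1\varepsilon)$ expected calls to oracle $k$, independently of the dimension and of the smoothness of $p$ and $q$. For bilinear $R$ and every assignment of its block products to oracles, this is possible if and only if
$$\Big\|\sum_k \mathbf L_k^\top \mathbf L_k/N_k^2\Big\|=\mathcal O(1).$$
All constants are absolute. The lower bound covers randomized methods with arbitrary queries that know $p$ and $q$ completely. The matching algorithm also handles nonlinear convex-concave couplings, and it calls $\nabla p$ and $\nabla q$ at their own accelerated rates. For deterministic methods and bilinear $R$ the criterion is $\|\sum_k\mathbf L_k/N_k\|=\mathcal O(1)$, up to a factor logarithmic in the spread of the rates. As one consequence, in high dimension and at high accuracy, a nonseparable regularizer can remove the entire speedup of randomized block coordinate descent.

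## 1 Introduction

The subject of this paper is the composite saddle point problem
$$\min_x\max_y\ p(x)+R(x,y)-q(y),\tag{1}$$
where $p,q$ are smooth and strongly convex and $R$ is convex-concave. The terms are accessed through different oracles, whose costs may be very different. A method *separates complexities* if it calls each oracle only as often as that part of the problem requires.

### 1.1 Separation of complexities with many oracles

Let $\kappa_p,\kappa_q$ be the condition numbers of $p,q$. Suppose first that $R=\langle y,Bx\rangle$ has a single oracle, and put $\ell=\|B\|/\sqrt{\mu_x\mu_y}$, where $\mu_x,\mu_y$ are the strong convexity constants.

Our starting point is the sliding method of Anonymous (see also Borodich et al., 2023). Up to logarithms, it makes $\sqrt{\kappa_p}+\sqrt{\kappa_q}$ calls to the composite terms and
$$\sqrt{\kappa_p}+\sqrt{\kappa_q}+\ell\tag{2}$$
calls to the coupling. Borodich et al. (2025) reduced the three counts to $\sqrt{\kappa_p}$, $\sqrt{\kappa_q}$ and $\ell$. Podlipnova et al. (2026) found the optimal counts for a nonlinear coupling. With one coupling oracle, therefore, each term costs what it would cost alone.

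Often the coupling is itself spread over many oracles. Nguyen et al. (2026) charge each of its partial gradients separately. Their upper bounds contain the square root of an overlap parameter, which counts the oracles that read a common block. Their lower bounds use couplings without overlap, and they leave the optimal dependence on overlap open.

The general question is how the oracles constrain one another. We answer it by describing the whole set of achievable budgets.

### 1.2 On the importance of splitting the coupling

**Empirical risk minimization.** The data matrix $B$ is stored in shards or tiles (Xiao et al., 2019), and each is a separate oracle. Randomized primal-dual methods exploit this when $q$ is separable across shards (Zhang & Xiao, 2017; Chambolle et al., 2018). Problem (1) allows a general $q$.

**Games on networks.** Agents interact along the edges of a graph. An oracle may represent one agent or one edge, and different agents have different strong convexity constants.

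**Finite sums and matrix games.** Variance reduction samples summands, rows or columns (Palaniappan & Bach, 2016; Carmon et al., 2019). Each choice is a different splitting of the same coupling.

### 1.3 Main contributions

The lower bounds below concern bilinear couplings in unrestricted dimension, with possibly nonseparable and sufficiently ill-conditioned composite terms. They therefore apply to every dimension-free guarantee whose coupling budgets do not depend on $\kappa_p,\kappa_q$.

- We characterize the achievable randomized budgets for every splitting, up to an absolute constant (Theorems 1 and 2). The main new ingredient is the lower bound. It loses no logarithm even when the budgets have many different orders of magnitude.
- We characterize the deterministic budgets up to the number of their dyadic scales. For partial-gradient oracles this factor disappears, and randomization gains only a constant.
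- We give a formula for the optimal total cost under arbitrary oracle prices, up to an additive term of one call per oracle per stage (Theorem 3).
- We show that the term $\sqrt{\kappa_q}$ in (2) becomes necessary, up to a saturation level, once the data are sharded. We also prove a lower bound for block coordinate descent with a nonseparable regularizer (Section 4.3).

## 2 Notation and Assumptions

Write $z=(x,y)=(z_1,\dots,z_n)$, where each block is primal or dual and has arbitrary finite dimension. Norms are Euclidean or spectral. For a nonnegative diagonal $n\times n$ matrix $\mathbf D$, put $\|z\|_{\mathbf D}^2=\sum_i\mathbf D_{ii}\|z_i\|^2$. Such matrices act on $z$ blockwise.

Each block may have its own strong convexity constant $\mu_i>0$. We always work in the variables $\sqrt{\mu_i}z_i$. This divides a Lipschitz constant between blocks $i$ and $j$ by $\sqrt{\mu_i\mu_j}$.

**Assumption 1.** The functions $p,q$ are $1$-strongly convex, with $\kappa_p$- and $\kappa_q$-Lipschitz gradients. They need not be separable.

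**Assumption 2.** The function $R$ is convex-concave, and $F=(\nabla_xR,-\nabla_yR)$ equals $\sum_{k=1}^mF_k$. Oracle $k$ returns $F_k(z)$. Known nonnegative matrices $\mathbf L_k$ satisfy
$$\|F_k(z)_i-F_k(z')_i\|\le\sum_j(\mathbf L_k)_{ij}\|z_j-z_j'\|\quad\text{for all }i,z,z'.$$

Put $\mathbf L=\sum_k\mathbf L_k$, and let $z^*$ be the solution of (1).

**Definition 1.** A *layout* is a finite collection of links. A link $e$ has a primal block $i(e)$, a dual block $j(e)$, a bound $\ell_e\ge0$, and a forward and a backward label in $\{1,\dots,m\}$. Parallel links are allowed. An instance of the layout has
$$R(x,y)=\sum_e\langle y_{j(e)},B_ex_{i(e)}\rangle,\qquad\|B_e\|\le\ell_e.$$
If $k$ is the forward label of $e$, the link contributes $-B_ex_{i(e)}$ to block $j(e)$ of $F_k$, and $\ell_e$ to $(\mathbf L_k)_{j(e)i(e)}$. If $k$ is its backward label, it contributes $B_e^\top y_{j(e)}$ to block $i(e)$ of $F_k$, and $\ell_e$ to $(\mathbf L_k)_{i(e)j(e)}$.

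**Definition 2.** A method started at $z^0$ is *$\varepsilon$-accurate* on a class if its output satisfies $\mathbb E\|\hat z-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$ on every instance, in all dimensions.

For $N=(N_1,\dots,N_m)$ with positive entries, define
$$\Lambda_2(N)=\Big\|\sum_k\frac{\mathbf L_k^\top\mathbf L_k}{N_k^2}\Big\|^{1/2},\qquad\Lambda_1(N)=\Big\|\sum_k\frac{\mathbf L_k}{N_k}\Big\|.$$
Entrywise comparison gives $\Lambda_2\le\Lambda_1$.

| One oracle for each | Randomized: $\Lambda_2(N)$ | Deterministic: $\Lambda_1(N)$ |
|---|---|---|
| partial gradient | $\Vert\operatorname{diag}(N)^{-1}\mathbf L\Vert$ | the same |
| input block | $\max_j\Vert\mathbf L_{\cdot j}\Vert/N_j$ | $\Vert\mathbf L\operatorname{diag}(N)^{-1}\Vert$ |
| link | $\max_i\big(\sum_{e\ni i}\ell_e^2/N_e^2\big)^{1/2}$ | spectral radius of the graph with weights $\ell_e/N_e$ |
| summand (two blocks) | $\big(\sum_k\ell_k^2/N_k^2\big)^{1/2}$ | $\sum_k\ell_k/N_k$ |

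*Table 1: The two criteria for standard layouts.*

## 3 Optimal Algorithm

### 3.1 Idea

We follow a damped gradient flow for one unit of time. Between calls, each oracle is replaced by an affine model that pulls the trajectory toward a stored point. The pull compensates for outdated information, but it uses up part of the strong convexity of the blocks involved. The oracles must share this resource, and a Perron vector tells us how to divide it.

The components are known. The model of $p$ is accelerated sliding (Lan, 2016; Lan & Ouyang, 2016). The randomized correction follows Alacaoglu & Malitsky (2022), with a separate metric for each oracle as in Nguyen et al. (2026). Poisson clocks are used as in Even et al. (2021). What we add is the spectral choice of the metrics.

**Models of the composite terms.** Let $\tilde p=p-\frac12\|\cdot\|^2$ and $n_p=\lceil4\sqrt{\kappa_p}\rceil$. For $0\le r\le n_p$ put $t_r=(r/n_p)^2$, and let $a_r=t_r-t_{r-1}$. Denote by $c_r$ and $\bar x_r$ the means of $x(t)$ over $[t_{r-1},t_r]$ and $[0,t_r]$, with $c_0=\bar x_0=x^0$. On $[t_{r-1},t_r)$ use
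$$G^p=\nabla\tilde p\Big(\frac{t_{r-1}\bar x_{r-1}+a_rc_{r-1}}{t_r}\Big)+\frac{x-c_{r-1}}{4a_r}.$$
Define $\tilde q$ and $G^q$ in the same way, and put $G_0=(G^p,G^q)$.

**Metrics.** Suppose $\mathbf V$ has nonnegative entries and $\|\mathbf V\|<a$. By the Neumann series, $u=(a\mathbf I-\mathbf V)^{-1}\mathbf 1$ is positive, and $\mathbf Vu\le au$. We use this twice.

- If $\Lambda_2\le1/5$, take $\mathbf V=\sum_k\mathbf L_k^\top\mathbf L_k/N_k^2$ and $a=1/16$. Set $(\mathbf D_k)_{ii}=4(\mathbf L_k^\top\mathbf L_ku)_i/(N_k^2u_i)$. Then $\sum_k\mathbf D_k\preceq\frac14\mathbf I$.
- If $\Lambda_1\le1/5$, take $\mathbf V=\sum_k(\mathbf L_k+\mathbf L_k^\top)/N_k$ and $a=1/2$. Set $(\mathbf S_k)_{ii}=((\mathbf L_k+\mathbf L_k^\top)u)_i/u_i$. Then $\sum_k\mathbf S_k/N_k\preceq\frac12\mathbf I$.

Both families of matrices are diagonal.

> **Algorithm 1 (one stage).**
>
> Set $z(0)=w_1=\dots=w_m=z^0$. For $t\in[0,1]$, between updates, follow
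> $$\tfrac14\dot z=-\Big(z+G_0+\sum_{k=1}^mG_k\Big).$$
>
> **Randomized version.** Use $G_k=F_k(w_k)+N_k\mathbf D_k(z-w_k)$. At each tick of an independent Poisson clock of rate $N_k$, update simultaneously
> $$z\leftarrow z-\tfrac4{N_k}\big(F_k(z)-F_k(w_k)\big),\qquad w_k\leftarrow z.$$
>
> **Deterministic version.** Use $G_k=F_k(w_k)+\mathbf S_k(z-w_k)$, and cut $[0,1]$ into $\lceil N_k\rceil$ equal intervals. At the end of each, with $c$ the mean of $z$ over it, update
> $$w_k\leftarrow c-\mathbf S_k^\dagger\big(F_k(c)-F_k(w_k)\big).$$
>
> **Output:** $\int_0^1z(t)\,dt$.

Here $\dagger$ denotes the pseudoinverse. Between updates the equation is affine with a constant diagonal matrix, so the trajectory and its means have closed forms.

### 3.2 Convergence of Algorithm 1

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let all $N_k\ge1$. Run $\lceil\log_2\frac1\varepsilon\rceil$ stages of Algorithm 1, each from the previous output. A stage makes $\lceil4\sqrt{\kappa_p}\rceil$ calls to $\nabla p$ and $\lceil4\sqrt{\kappa_q}\rceil$ calls to $\nabla q$.*

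*(a) If $\Lambda_2(N)\le1/5$, the randomized version is $\varepsilon$-accurate. A stage makes $1+N_k$ expected calls to $F_k$.*

*(b) Suppose that all $F_k$ are affine, or that all $F_k$ are monotone. If $\Lambda_1(N)\le1/5$, the deterministic version is $\varepsilon$-accurate. A stage makes at most $2\lceil N_k\rceil$ calls to $F_k$.*

The proof is in Appendix A.1.

### 3.3 Optimality of Algorithm 1

From now on $\varepsilon_0=2^{-14}$, and $C$ denotes an absolute constant. Methods may choose oracles, query points and stopping times adaptively. They may also know $p$ and $q$ completely.

**Theorem 2.** *Fix a layout, rates $N_k\ge1$ and $0<\varepsilon\le\varepsilon_0$. Let $\kappa_p,\kappa_q\ge1+\|\mathbf L\|^2/\varepsilon$. Consider a method that is $\varepsilon$-accurate on the instances of this layout that satisfy Assumption 1.*

*(a) If it makes at most $N_k\log\frac1\varepsilon$ expected calls to each oracle $k$ on every instance, then $\Lambda_2(N)\le C$.*

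*(b) If it is also deterministic, then $\Lambda_1(N)\le176\,s$, where $s$ is the number of distinct values of $\lfloor\log_2N_k\rfloor$.*

The proof is in Appendices A.2 and A.3.

In the hard instance for (a), the solution is spread over many hidden directions. Each direction is indexed by a pattern of requests, and finding it requires calling the requested oracles in the right order. A random pattern asks for oracle $k$ only occasionally. However, while it waits for that oracle, calls to the other oracles are wasted on it. Lemma 4 shows that these waiting times add up over all oracles and all time scales, whatever the schedule.

**Overall complexity.** Suppose that a call to oracle $k$ costs $c_k>0$, and define
$$\mathcal C=\max_{u\ge0,\ \|u\|=1}\Big(\sum_k\big(c_k\|\mathbf L_ku\|\big)^{2/3}\Big)^{3/2}.$$

**Theorem 3.** *Under Assumptions 1 and 2, for $\varepsilon\le1/2$, Algorithm 1 with suitable rates is $\varepsilon$-accurate at expected coupling cost $\mathcal O\big((\mathcal C+\sum_kc_k)\log\frac1\varepsilon\big)$. For a layout and for $\varepsilon,\kappa_p,\kappa_q$ as in Theorem 2, every $\varepsilon$-accurate method has worst-case expected coupling cost at least $(\mathcal C/C-\sum_kc_k)\log\frac1\varepsilon$.*

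This lower bound also covers methods that redistribute their calls according to the instance. The proof is in Appendix A.4.

## 4 Discussion of the Results and Related Works

### 4.1 Partial gradients

Nguyen et al. (2026) obtain the rates $N_i=\mathcal O(1+\|\mathbf L_{i\cdot}\|\sqrt{\Delta_i})$. Here $\Delta_i$ is the largest number of partial gradients that depend on any one input block of partial gradient $i$. For bilinear couplings in the regime of Theorem 2, the exact criterion is
$$\|\operatorname{diag}(N)^{-1}\mathbf L\|=\mathcal O(1).$$
Since $\Lambda_1=\Lambda_2$ here, our deterministic method is optimal among randomized methods.

On an $r$-regular graph with all $\ell_e=\ell\ge1$, both results give the common rate $r\ell$. So the overlap factor cannot be removed in general. It is not always needed, though. Take a perfect matching of weight $\ell$, and give all other primal-dual pairs weight $\ell/n$. Their rate is of order $\ell\sqrt n$, while $\mathcal O(\ell)$ suffices.

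Nguyen et al. also split $\nabla p$ and $\nabla q$ into partial gradients, which we do not do.

### 4.2 Networks and finite sums

Suppose each link has its own oracle and $\ell_e\ge1$. Alone, link $e$ would require rate $\ell_e$. To run all links together at rates $\tau\ell_e$, randomized methods need $\tau$ of the order of the square root of the maximum degree. Deterministic methods need $\tau$ of the order of the spectral radius, up to the factor $s$. Thus lossless separation holds exactly on graphs of bounded degree.

The randomized characterization remains valid if each link is an arbitrary convex-concave function with $\ell_e$-Lipschitz gradient in the normalized variables. This class contains the bilinear one, and its $\Lambda_2$ is at most twice as large.

For a sum of $m$ terms with unit prices, $\mathcal C=(\sum_k\ell_k^{2/3})^{3/2}$. Earlier finite-sum lower bounds, such as those of Woodworth & Srebro (2016) and Han et al. (2024), concern the total number of calls under a common or averaged smoothness bound.

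### 4.3 Empirical risk minimization and coordinate descent

**Corollary 1.** *Consider one primal block and $m$ dual blocks. Each dual block has one link with bound $\ell$ and its own oracle. Let $p=\frac12\|x\|^2$. If $\min\{\sqrt{\kappa_q},\sqrt m\,\ell\}\ge C$, every $\varepsilon_0$-accurate method needs*
$$\Omega\big(m\min\{\sqrt{\kappa_q},\ \sqrt m\,\ell\}\big)$$
*expected calls in the worst case.*

For separable $q$ and $\ell\ge1$, the rate $\ell$ per shard suffices up to logarithms (Zhang & Xiao, 2017; Chambolle et al., 2018). For general $q$, the term $\sqrt{\kappa_q}$ of (2) is unavoidable until it reaches $\sqrt m\,\ell$.

**Corollary 2.** *Consider $\min_yh(y)+q(y)$ with $m$ blocks of unrestricted dimension. Here $h$ is a convex quadratic whose diagonal Hessian blocks have norm at most $\ell^2$, and $q$ is an arbitrary known $1$-strongly convex quadratic. Let $\sqrt m\,\ell\ge C$ and $\varepsilon\le\varepsilon_0^2(1+m\ell^2)^{-2}$. Any method that guarantees $\mathbb E\|\hat y-y^*\|^2\le\varepsilon\|y^*\|^2$ needs $\Omega(m^{3/2}\ell\log\frac1\varepsilon)$ expected block gradients of $h$ in the worst case.*

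This is the cost of the accelerated proximal gradient method with full gradients. For separable $q$ and $\ell\ge1$, accelerated coordinate descent is faster by a factor $\sqrt m$ (Lin et al., 2015). Both corollaries are proved in Appendix A.4.

**Remark 1.** Three questions remain open. Our randomized hard instances have exponentially large blocks, so better rates may be possible in moderate dimension. We do not characterize general layouts when $p,q$ are separable or well conditioned. We also do not know whether the factor $s$ in Theorem 2(b) can be removed.

## References

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

Anonymous. Near-optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. Manuscript.

E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, and A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946, 2023.

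E. Borodich, A. Gasnikov, and D. Kovalev. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. *ICML*, 2025.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

A. Chambolle, M. Ehrhardt, P. Richtárik, and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.*, 2018.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.

Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. *JMLR*, 2024.

G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

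G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.

Q. Lin, Z. Lu, and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM J. Optim.*, 2015.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656, 2026.

B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NeurIPS*, 2016.

I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.

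B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

L. Xiao, A. W. Yu, Q. Lin, and W. Chen. DSCOVR: randomized primal-dual block coordinate algorithms for asynchronous distributed optimization. *JMLR*, 2019.

Y. Zhang and L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. *JMLR*, 2017.

## A Missing Proofs

### A.1 Proof of Theorem 1

Put $g^*=(\nabla\tilde p(x^*),\nabla\tilde q(y^*))$ and $\delta=\|z^0-z^*\|^2$. Optimality gives
$$z^*+g^*+F(z^*)=0.\tag{3}$$
By Jensen's inequality, it suffices to prove $\mathbb E\int_0^1\|z-z^*\|^2dt\le\delta/2$ for one stage. The call counts can be read off from the algorithm.

**Lemma 1.** *Along every trajectory, $\int_0^1\langle G_0-g^*,z-z^*\rangle dt\ge-\delta/8$.*

*Proof.* Let $g_r$ be the gradient used in $G^p$ on interval $r$. Its query point differs from $\bar x_r$ by $a_r(c_r-c_{r-1})/t_r$. Moreover, $\kappa_pa_r^2/t_r\le4\kappa_p/n_p^2\le1/4$. Smoothness and convexity give
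$$t_r\tilde p(\bar x_r)\le t_{r-1}\tilde p(\bar x_{r-1})+a_r\tilde p(x^*)+a_r\langle g_r,c_r-x^*\rangle+\tfrac18\|c_r-c_{r-1}\|^2.$$
By Jensen's inequality, the integral of $\langle G^p,x-x^*\rangle$ over this interval is at least
$$a_r\langle g_r,c_r-x^*\rangle+\tfrac18\big(\|c_r-c_{r-1}\|^2+\|c_r-x^*\|^2-\|c_{r-1}-x^*\|^2\big).$$
Summing over $r$ yields
$$\int_0^1\langle G^p,x-x^*\rangle dt\ge\tilde p(\bar x_{n_p})-\tilde p(x^*)-\tfrac18\|x^0-x^*\|^2.$$
Apply convexity at $x^*$, and add the same inequality for $q$. ∎

**Part (a).** A symmetric matrix $\mathbf Q$ with nonnegative entries satisfies $\mathbf Q\preceq\operatorname{diag}((\mathbf Qu)_i/u_i)$ for every positive $u$ (the Schur test). Hence
$$\|F_k(z)-F_k(w)\|^2\le\tfrac14N_k^2\|z-w\|_{\mathbf D_k}^2.\tag{4}$$
Let $\Psi=\frac18\|z-z^*\|^2+\frac12\sum_k\|w_k-z^*\|_{\mathbf D_k}^2$, so that $\Psi(0)\le\delta/4$. Adding the contributions of the flow and of the jumps, the expected rate of change of $\Psi$ is
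$$-\langle z+G_0+F(z),z-z^*\rangle+\sum_k\Big(\frac2{N_k}\|F_k(z)-F_k(w_k)\|^2-\frac{N_k}2\|z-w_k\|_{\mathbf D_k}^2\Big).$$
The sum is nonpositive by (4). The state grows at most geometrically in the number of ticks, so all terms are integrable.

Integrate over $[0,1]$ and use $\Psi(1)\ge0$, monotonicity of $F$, (3) and Lemma 1. This gives $\mathbb E\int_0^1\|z-z^*\|^2dt\le\delta/4+\delta/8$.

**Part (b).** The Cauchy–Schwarz inequality with weights $u_j/u_i$ gives
$$|\langle F_k(z)-F_k(z'),h\rangle|\le\|z-z'\|_{\mathbf S_k}\|h\|_{\mathbf S_k}.\tag{5}$$
In particular, differences of $F_k$ lie in the range of $\mathbf S_k$.

Consider one interval of oracle $k$, with mean $c$ and update $w\mapsto w^+$. By (5), $\|w^+-c\|_{\mathbf S_k}\le\|w-c\|_{\mathbf S_k}$. The mean of $G_k$ is $F_k(c)+\mathbf S_k(w^+-w)$. The three-point identity therefore bounds the mean of $\langle G_k,z-z^*\rangle$ from below by
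$$\langle F_k(c),c-z^*\rangle+\operatorname{mean}\|z-c\|_{\mathbf S_k}^2+\tfrac12\big(\|w^+-z^*\|_{\mathbf S_k}^2-\|w-z^*\|_{\mathbf S_k}^2\big).$$
If $F_k$ is monotone, the first term is at least $\langle F_k(z^*),c-z^*\rangle$. If $F_k$ is affine, (5) shows that the first two terms together are at least the mean of $\langle F_k(z),z-z^*\rangle$.

Sum over intervals and oracles, using monotonicity of $F$ in the affine case:
$$\int_0^1\Big\langle\sum_kG_k-F(z^*),z-z^*\Big\rangle dt\ge-\sum_k\frac{\|z^0-z^*\|_{\mathbf S_k}^2}{2N_k}\ge-\frac\delta4.$$
Now integrate the derivative of $\frac18\|z-z^*\|^2$. With (3) and Lemma 1, we obtain $\int_0^1\|z-z^*\|^2dt\le\delta/8+\delta/8+\delta/4$. ∎

### A.2 Proof of Theorem 2(a)

Take $z^0=0$, write $\mathcal L=\log\frac1\varepsilon$, and let $n_k$ be the number of calls to oracle $k$. We prove a stronger statement, which constrains only one weighted average of the counts.

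**Proposition 1.** *In the setting of Theorem 2, let $u\ge0$ be a unit vector supported on the primal blocks. Put $\sigma_k=\|\mathbf L_ku\|$ and $\Sigma^2=\sum_k\sigma_k^2/N_k^2$. Suppose that $\mathbb E\sum_kn_k$ is bounded uniformly over all instances, and that on every instance*
$$\sum_k\frac{\sigma_k^2}{N_k^3}\,\mathbb En_k\le\Sigma^2\mathcal L.\tag{6}$$
*Then $\Sigma\le C$. If there is one primal block, the hypotheses are needed only for $p=\frac12\|x\|^2$.*

The matrix defining $\Lambda_2$ has nonnegative entries, and none between a primal and a dual block. It therefore has a nonnegative top eigenvector supported on one side. After exchanging the players if necessary, Proposition 1 gives Theorem 2(a).

#### Two auxiliary lemmas

A *network* is a finite connected graph with a root $o$, conductances $\gamma_f>0$ on its arcs, and masses $\beta(\nu)>0$ on the other vertices, with total mass one. Its *potential* $\psi$ minimizes
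$$\sum_\nu\beta(\nu)\psi(\nu)^2+\sum_{f:\nu'\to\nu}\gamma_f\big(\psi(\nu)-\psi(\nu')\big)^2\quad\text{subject to }\psi(o)=1.\tag{7}$$
The minimum is at most $1$, and $0<\psi\le1$ by the maximum principle. The next lemma uses the method of random paths (Lyons & Peres, 2016).

**Lemma 2.** *Let a random simple path from $o$ use arc $f$ with probability $\varphi_f$ and end at $\nu$. Then $\mathbb E\log\frac1{\psi(\nu)}\le(\sum_f\varphi_f^2/\gamma_f)^{1/2}$.*

*Proof.* Test the optimality condition of (7) against $1/\psi-1$, which vanishes at $o$. This gives
$$\sum_{f:\nu'\to\nu}\gamma_f\frac{(\psi(\nu)-\psi(\nu'))^2}{\psi(\nu)\psi(\nu')}=\sum_\nu\beta(\nu)(1-\psi(\nu))\le1.$$
Since $\log^2(a/b)\le(a-b)^2/(ab)$, the increments $d_f$ of $\log\psi$ satisfy $\sum_f\gamma_fd_f^2\le1$. The expectation in the statement is at most $\sum_f\varphi_f|d_f|$. Apply Cauchy–Schwarz. ∎

**Lemma 3.** *Let $R=\langle y,Bx\rangle$ be an instance of the layout. Let $J_x,J_y$ be linear isometric embeddings into the primal and dual spaces, and put $A=J_y^\top BJ_x$. Suppose that $\xi^\circ$ minimizes $\|\xi\|^2+\|A\xi-b\|^2$, with minimum at most $1$. With $\lambda=\|\mathbf L\|^2/\varepsilon$, set*
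$$p(x)=\tfrac12\|x\|^2+\tfrac\lambda2\operatorname{dist}^2(x,\operatorname{range}J_x),$$
$$q(y)=\tfrac12\|y\|^2+\langle J_yb,y\rangle+\tfrac\lambda2\operatorname{dist}^2(y,\operatorname{range}J_y).$$
*Then the output of an $\varepsilon$-accurate method satisfies $\mathbb E\|J_x^\top\hat x-\xi^\circ\|^2\le4\varepsilon$.*

*Proof.* The problem restricted to the two ranges has the solution $z^\circ=(J_x\xi^\circ,J_y(A\xi^\circ-b))$, and $\|z^\circ\|\le1$. Let $P$ project onto the orthogonal complement of these ranges. The saddle operator of (1) equals $PF(z^\circ)$ at $z^\circ$, and $\|F(z^\circ)\|\le\|\mathbf L\|$. Hence
$$\|z^\circ-z^*\|^2+\lambda\|Pz^*\|^2=\langle PF(z^\circ),z^\circ-z^*\rangle\le\|\mathbf L\|\,\|Pz^*\|.$$
It follows that $\|z^\circ-z^*\|\le\sqrt\varepsilon/2$ and $\|z^*\|\le3/2$. The triangle inequality gives $(\mathbb E\|\hat z-z^\circ\|^2)^{1/2}\le2\sqrt\varepsilon$. ∎

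We now prove Proposition 1 in five steps. Assume $\Sigma>0$.

#### Step 1: patterns and schedules

Put $S=\|\mathbf Lu\|$. The vectors $\mathbf L_ku$ are nonnegative, so $\sum_k\sigma_k^2\le S^2$. Let $K=3200$, and let $M_k$ be the power of two in $[KN_k\mathcal L,2KN_k\mathcal L)$. Define
$$\Gamma^2=\frac1{72}\sum_k\frac{\sigma_k^2}{M_k^2}.$$

Call $k$ *active* if $\sigma_k>0$ and $\Gamma M_k\le S/6$. The inactive indices contribute at most $36\Gamma^2$ to $\sum_k\sigma_k^2/M_k^2$, so the active ones contribute at least $36\Gamma^2$. Choose $\alpha_k$ proportional to $\sigma_k^2/M_k^2$ for active $k$ and zero otherwise, with total $1/2$. Then
$$\sum_k\alpha_k=\frac12,\qquad\alpha_k\le\frac{\sigma_k^2}{72\,\Gamma^2M_k^2}\le\frac{4\sigma_k^2}{N_k^2\Sigma^2}.\tag{8}$$

Let $T$ be the largest active $M_k$. For each distinct active value $M$, partition $\{1,\dots,T\}$ into $M$ equal intervals, called *slots*. Any two slots are nested or disjoint.

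Independently, each slot of the partition into $M$ parts receives at most one mark. For each $k$ with $M_k=M$, it receives mark $k$ with probability $\alpha_k$. Let $\mathbf E$ be the resulting random set of pairs $(I,k)$. Its possible values are called *patterns*. By (8), for any fixed $t$, all slots containing $t$ are unmarked with probability at least $1/2$.

A finite sequence of calls *serves* a pattern if each of its marks $(I,k)$ can be assigned to a call of oracle $k$ so that the following holds: whenever $I$ lies entirely before $I'$, the call assigned to $I$ strictly precedes the call assigned to $I'$. Subsets of served patterns are served.

**Lemma 4.** *Fix a finite sequence with $n_k$ calls to oracle $k$. Let $t$ be uniform on $\{1,\dots,T\}$ and independent of $\mathbf E$. Let $\rho$ be the probability that the sequence serves the marks of $\mathbf E$ whose slots end before $t$. Then*
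$$\rho\sum_k\frac{\alpha_kM_k}{n_k+1}\le5.$$

*Proof.* For $1\le t\le T+1$, let $r_t$ be the length of the shortest prefix that serves these marks, or $\infty$ if there is none. The sequence $r_t$ is nondecreasing. The formula $\chi(r)=T^{-1}\sum_{t\le T}\mathbb P(r_t=r)$ defines a measure of mass $\rho$ on the positions $0,\dots,\sum_kn_k$.

The calls to $k$ divide the positions into $n_k+1$ runs, each starting at $0$ or at a call to $k$. Let $\mathcal R_k^+(r)$ be the part of the run of $r$ from $r$ onward, and $\mathcal R_k^-(r)$ the part up to $r$. Both include $r$. Put $\mathcal R_k^+(\infty)=\emptyset$.

Suppose $(I,k)\in\mathbf E$ with $I=\{a,\dots,b\}$. The call assigned to this mark must be a call to $k$ after position $r_a$. Thus $\mathcal R_k^+(r_a)\subset[r_a,r_{b+1})$.

The marked slots that are maximal under inclusion are disjoint. Their sets $\mathcal R_k^+(r_a)$ are therefore disjoint too, and have total $\chi$-mass at most $\rho$. The event that $I$ has mark $k$ and is maximal has probability at least $\alpha_k/2$. It depends only on slots containing $I$, so it is independent of $r_a$. Taking expectations,
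$$\sum_k\alpha_k\sum_a\mathbb E\,\chi\big(\mathcal R_k^+(r_a)\big)\le2\rho,\tag{9}$$
where $k$ is active and $a$ ranges over the starting points of its $M_k$ slots.

For a position $r$, the times $t\le T$ with $r_t\in\mathcal R_k^-(r)$ form an interval. An interval of $h$ times contains at least $hM_k/T-1$ of these starting points. Also, $r\in\mathcal R_k^+(r_a)$ exactly when $r_a\in\mathcal R_k^-(r)$. Consequently,
$$\begin{aligned}\sum_a\mathbb E\,\chi\big(\mathcal R_k^+(r_a)\big)&\ge\sum_r\chi(r)\big(M_k\chi(\mathcal R_k^-(r))-1\big)\\&\ge\frac{M_k}2\sum_{\text{runs }\mathcal R}\chi(\mathcal R)^2-\rho\ \ge\ \frac{M_k\rho^2}{2(n_k+1)}-\rho.\end{aligned}$$
Substitute this into (9) and use $\sum_k\alpha_k=1/2$. ∎

#### Step 2: the network

Let $\mathbf E_t$ be the restriction of $\mathbf E$ to slots starting at or before $t$. The root is $(0,\emptyset)$. The other vertices are the pairs $(t,E)$ with $1\le t\le T$ and positive mass
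$$\beta(t,E)=\mathbb P(\mathbf E_t=E)/T.$$
There are two kinds of arcs.

- A *time arc* joins each vertex $(t-1,E)$ with $t\le T$ to $(t,E)$. Its conductance is $\Gamma^2T^2\beta(t,E)$.
- A *$k$-arc* joins $(t,E\setminus\{(I,k)\})$ to $(t,E)$ whenever $(I,k)\in E$ and $t\in I$. Its conductance is $\Gamma^2M_k^2\beta(t,E)$.

Every vertex can be reached from the root by adding each mark at the start of its slot. The ratio of head mass to tail mass is at most $1$ on time arcs not leaving the root, and at most $2\alpha_k$ on $k$-arcs.

Define a random path as follows. Draw $\mathbf E$, give each mark an independent uniform time in its slot, and draw an independent uniform $\tau\in\{1,\dots,T\}$. For $t=1,\dots,\tau$, take the time arc into layer $t$, and then add the marks with time $t$ in a fixed order.

To visit $\nu=(t,E)$, the pattern $\mathbf E$ must agree with $E$ on the slots ending before $t$ and on the slots marked in $E$. Given this agreement, $\mathbf E_t=E$ has probability at least $1/2$. So the agreement has probability at most $2T\beta(\nu)$. This has three consequences.

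- The law $\pi$ of the endpoint satisfies $\pi\le2\beta$.
- A time arc with head $\nu$ has $\varvarphi_f\le2T\beta(\nu)$.
- A $k$-arc with head $\nu$ has $\varphi_f\le2M_k\beta(\nu)$, because its mark must also receive time $t$.

In both cases $\varphi_f^2/\gamma_f\le4\beta(\nu)/\Gamma^2$. The mean in-degree under $\beta$ is at most $1+\sum_k\alpha_k=3/2$, so $\sum_f\varphi_f^2/\gamma_f\le6/\Gamma^2$. Lemma 2 and Markov's inequality give
$$\pi\{\psi\ge e^{-5/\Gamma}\}\ge1/2.\tag{10}$$

#### Step 3: the instance

Fix a large dimension $D$ and a unit vector $\omega\in\mathbb R^D$. For nonempty patterns $E$, draw independent Haar orthogonal matrices $U_E$, and put $U_\emptyset=I$.

Let $\xi$ have a component in $\mathbb R^D$ at each non-root vertex, and let $\eta$ have one at each arc. For an arc $f:\nu'\to\nu$ with patterns $E',E$, define
$$(A\xi-b)_f=\sqrt{\gamma_f}\Big(\frac{\xi_\nu}{\sqrt{\beta(\nu)}}-U_EU_{E'}^\top\frac{\xi_{\nu'}}{\sqrt{\beta(\nu')}}\Big).$$
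On the arc leaving the root, the subtracted vector is replaced by $\omega$. This defines $b$.

In the variables $U_E^\top\xi_\nu/\sqrt{\beta(\nu)}$, the function $\|\xi\|^2+\|A\xi-b\|^2$ is the vector version of (7) with root value $\omega$. Its minimum is at most $1$, and its minimizer is
$$\xi_\nu^\circ=\sqrt{\beta(\nu)}\,\psi(\nu)\,U_E\omega.\tag{11}$$

Write $A=A_0+\sum_kA_k$, where $A_k$ consists of the tail terms of the $k$-arcs. Then $A_0$ and $b$ are not random. A vertex is the tail of at most one $k$-arc, so (8) gives
$$\|A_k\|^2\le2\alpha_k\Gamma^2M_k^2\le\sigma_k^2/4.$$
A vertex is the head of at most one time arc, and of at most one other arc from each dyadic partition. The head terms therefore have norm at most $\Gamma T\sqrt{1+4/3}$. The tail terms of the time arcs have norm at most $\Gamma T$. Hence $\|A_0\|\le3\Gamma T\le S/2$.

Let each primal block be a copy of the space of $\xi$, and each dual block two copies of the space of $\eta$. For a link with forward label $k$, put
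$$B_e\xi=\sqrt2\,\ell_e\big(A_0\xi/S,\ A_k\xi/\sigma_k\big),$$
with zero second component if $k$ is inactive. Then $\|B_e\|\le\ell_e$.

Define the unit vectors $v^0=\mathbf Lu/S$ and, for active $k$, $v^k=\mathbf L_ku/\sigma_k$. Let $k(f)=k$ on $k$-arcs and $k(f)=0$ on time arcs. The maps
$$(J_x\xi)_i=u_i\xi,\qquad(J_y\eta)_j=\tfrac1{\sqrt2}\Big(v_j^0\eta,\ \big(v_j^{k(f)}\eta_f\big)_f\Big)$$
are isometric embeddings. We have
$$(BJ_x\xi)_j=\sqrt2\Big(v_j^0A_0\xi,\ \sum_kv_j^kA_k\xi\Big).$$
Since $A_k$ takes values on the $k$-arcs only, $J_y^\top BJ_x=A$.

Take $p,q$ from Lemma 3. They do not depend on the matrices $U_E$. If there is one primal block, $J_x$ is onto and $p=\frac12\|x\|^2$.

#### Step 4: what the method can learn

A call to oracle $k$ can be answered using two kinds of products, applied to vectors read from the query:

- $U_EU_{E'}^\top h$ along $k$-arcs, from tail to head;
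- $U_{E'}U_E^\top h$ along arcs with any mark, from head to tail.

The number of products per call is bounded independently of $D$.

*If the source pattern of a product is served before the call, its target pattern is served after the call.* For a product from head to tail, the target is a subset of the source. For a product from tail to head in layer $t$, assign the new mark $(I,k)$ to the current call. This is allowed because $t\in I$ and every slot of the pattern starts by time $t$, so none lies entirely after $I$.

We generate the matrices only as they are needed, as in block Krylov reductions (for example, Chewi et al., 2023). For each nonempty $E$, keep a subspace $H_E$, initially zero, on which $U_E$ has been determined. Given the history, the remaining parts of the matrices are independent uniform isometries from $H_E^\perp$ to $(U_EH_E)^\perp$. Fix independent standard Gaussian vectors $g_1,g_2,\dots$ in advance.

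- To compute $U_E^\top h$, map the component of $h$ orthogonal to $U_EH_E$, if it is nonzero, in the direction of the projection of the next unused $g_i$ onto $H_E^\perp$. Add this direction to $H_E$.
- To compute $U_Eh$, add $h$ to $H_E$, and sample any undetermined part of its image with separate randomness.

This produces the correct joint law. In each call, compute all the transposed factors first. At termination, also compute $U_E^\top\hat\xi_\nu$ at every vertex $\nu=(t,E)$, where $\hat\xi=J_x^\top\hat x$.

By the italicized observation and induction, $H_E$ lies in the span of the Gaussian vectors used so far for as long as $E$ is unserved. By Markov's inequality, there is a number $d_0$, independent of $D$, such that at most $d_0$ of them are used with probability at least $7/8$.

Take $D=16d_0$ and $\mathcal G=\operatorname{span}(g_1,\dots,g_{d_0})$. The squared norm of the projection of $\omega$ onto $\mathcal G$ has mean $1/16$. So $\operatorname{dist}^2(\omega,\mathcal G)\ge1/2$ with probability at least $7/8$. When both events occur, (11) gives
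$$\|\hat\xi-\xi^\circ\|^2\ge\frac12\sum_{\nu=(t,E):\ E\text{ unserved}}\beta(\nu)\psi(\nu)^2.\tag{12}$$

#### Step 5: conclusion

By (6), (8) and $M_k\ge KN_k\mathcal L\ge K$,
$$\mathbb E\sum_k\frac{\alpha_k(n_k+1)}{M_k}\le\frac5K.$$
With probability at least $7/8$, this sum is at most $40/K$. In that case Cauchy–Schwarz gives $\sum_k\alpha_kM_k/(n_k+1)\ge K/160=20$. Lemma 4, applied to the realized sequence of calls, then gives $\rho\le1/4$.

The endpoint pattern of the random path contains all marks whose slots end before $\tau$. The served vertices therefore have $\pi$-mass at most $1/4$. By (10) and $\pi\le2\beta$, the unserved vertices with $\psi\ge e^{-5/\Gamma}$ have $\beta$-mass at least $1/8$.

All three events occur with probability at least $5/8$. Combining (12) with Lemma 3, averaged over the matrices $U_E$, gives
$$4\varepsilon\ge\tfrac1{32}e^{-10/\Gamma}.$$
Since $128\varepsilon\le\sqrt\varepsilon$, we get $\Gamma\le20/\mathcal L$. Finally, $\Sigma\le2K\mathcal L\sqrt{72}\,\Gamma\le40K\sqrt{72}$. ∎

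### A.3 Proof of Theorem 2(b)

We use a resisting oracle (Nemirovsky & Yudin, 1983) that assigns each new direction to oracles that have not yet been called, as in Woodworth & Srebro (2016). Assume $\Lambda_1>0$.

By the triangle inequality, some dyadic class $\mathcal A=\{k:\bar N\le N_k<2\bar N\}$, with $\bar N\ge1$, has $\|\sum_{k\in\mathcal A}\mathbf L_k\|\ge\bar N\Lambda_1/s$. After exchanging the players if necessary, there are nonnegative unit vectors $u$ on the primal blocks and $v$ on the dual blocks such that
$$S:=\sum_{k\in\mathcal A}\sigma_k\ge\bar N\Lambda_1/s,\qquad\sigma_k:=v^\top\mathbf L_ku.$$

Let $T=\lceil10\bar N\mathcal L\rceil$, and let all blocks be copies of one space of sufficiently large dimension. We will choose orthonormal vectors $\omega_1,\dots,\omega_T$ and numbers $\theta_{kt}\in[0,1]$ with $\sum_{k\in\mathcal A}\sigma_k\theta_{kt}=S/2$. For a link with forward label $k\in\mathcal A$, set
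$$B_e=\ell_e\Big(\tfrac14I-\tfrac12\sum_{t=2}^T\theta_{kt}\,\omega_t\omega_{t-1}^\top\Big).$$
Set the other links to zero.

In Lemma 3, take $(J_x\xi)_i=u_i\xi$, $(J_y\eta)_j=v_j\eta$ and $b=S\omega_1/(4\sqrt T)$. Then $A=\frac S4(I-\sum_{t\ge2}\omega_t\omega_{t-1}^\top)$, and
$$\xi^\circ=T^{-1/2}\sum_t\psi(t)\omega_t.$$
Here $\psi$ is the potential of a path with masses $1/T$ and conductances $S^2/(16T)$. Lemma 2 gives $\psi\ge e^{-4T/S}$.

Fix $\omega_1$ and proceed in phases $t=2,3,\dots$. In phase $t$, keep the set of oracles of $\mathcal A$ called during the phase. While its total weight $\sum\sigma_k$ is at most $S/2$, set $\theta_{kt}=0$ for its members. The first call that would exceed this weight ends the phase, and we do the following before answering it.

- Give all still unassigned $\theta_{kt}$ the common value that makes $\sum_k\sigma_k\theta_{kt}=S/2$. Their oracles have weight at least $S/2$, so this value is at most $1$.
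- Choose $\omega_t$ orthogonal to the earlier $\omega$'s and to all blocks of all queries so far, including the current one.

All answers, including the transposed products, are then determined and are consistent with the later choices.

Each completed phase uses calls of total weight greater than $S/2$. All calls together have weight at most $2\bar N\mathcal LS$. So at most $1+4\bar N\mathcal L\le T/2$ vectors are chosen during the run.

Choose the remaining vectors orthogonal also to all blocks of the output, and complete the $\theta_{kt}$ by the same rule. Lemma 3 gives $4\varepsilon\ge\frac12e^{-8T/S}$. Since $8\varepsilon\le\sqrt\varepsilon$, we obtain $S\le16T/\mathcal L\le176\bar N$. Hence $\Lambda_1\le176s$. ∎

### A.4 Proofs of Theorem 3 and the corollaries

**Upper bound in Theorem 3.** Write $u_i=\sqrt{w_i}$, with $w$ in the probability simplex. The function $\sum_k\|\mathbf L_ku\|^2/N_k^2$ is convex in $N$. It is concave in $w$, being a nonnegative combination of the functions $\sqrt{w_iw_j}$. Its maximum over $w$ is $\Lambda_2(N)^2$.

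By Hölder's inequality, its infimum over $N>0$ with $\sum_kc_kN_k=1$ is $(\sum_k(c_k\|\mathbf L_ku\|)^{2/3})^3$. The minimax theorem gives $\inf\Lambda_2(N)=\mathcal C$ on this set. Rescale a near-minimizer so that $\Lambda_2\le1/5$, raise any rate below $1$ to $1$, and apply Theorem 1(a).

**Lower bound in Theorem 3.** Suppose the expected cost is at most $W\mathcal L$ on every instance, where $W>0$. Fix a unit vector $u\ge0$ on the primal blocks, with $\sigma_k=\|\mathbf L_ku\|$ not all zero. For $\tau>0$, put
$$N_k=\max\{1,(\tau\sigma_k^2/c_k)^{1/3}\}.$$
The quantity $\tau\Sigma^2$ varies continuously from $0$ to $\infty$, so we can choose $\tau$ with $\tau\Sigma^2=W$. Since $\sigma_k^2/N_k^3\le c_k/\tau$, condition (6) holds, and $\Sigma\le C$.

Moreover, $\sum_kc_kN_k\le\sum_kc_k+\tau\Sigma^2$. Hölder's inequality now gives
$$\Big(\sum_k(c_k\sigma_k)^{2/3}\Big)^{3/2}\le\Sigma\sum_kc_kN_k\le C\Big(W+\sum_kc_k\Big).\tag{13}$$
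The same holds for vectors on the dual blocks. Splitting a general $u$ into its two parts loses a factor of at most $2^{3/2}$. ∎

With one primal block, (13) requires only instances with $p=\frac12\|x\|^2$. We use this in both corollaries, with unit prices.

**Proof of Corollary 1.** Restrict to links with bound $\ell'=\min\{\ell,\sqrt{\varepsilon_0(\kappa_q-1)/m}\}$. This layout has $\|\mathbf L\|^2=m\ell'^2$, so the required condition on $\kappa_q$ holds. Inequality (13) gives $W\ge m^{3/2}\ell'/C-m$, which proves the claim. ∎

**Proof of Corollary 2.** Use one primal block, $m$ links with bound $\ell$, and partial-gradient oracles. With $p=\frac12\|x\|^2$, eliminating $x$ from (1) leaves $\min_yh(y)+q(y)$, where $h(y)=\frac12\|B^\top y\|^2$.

A block gradient of $h$ costs two oracle calls. One further call gives $\hat x=-B^\top\hat y$. The resulting method is $\varepsilon'$-accurate for (1), with
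$$\varepsilon'=(1+m\ell^2)\varepsilon\le\varepsilon_0\sqrt\varepsilon.$$
By (13), it needs at least $(m^{3/2}\ell/C-m-1)\log\frac1{\varepsilon'}$ expected calls in the worst case. Since $\log\frac1{\varepsilon'}\ge\frac12\log\frac1\varepsilon$, the claim follows. ∎
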